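\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\nn}[1]{\lVert #1\rVert_{NN}}
\newcommand{\fro}[1]{\lVert #1\rVert_{F}}
\newcommand{\spn}[1]{\lVert #1\rVert_{sp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Lossless Rank-Drop Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-drop steps exchange slack in a nuclear norm constraint for a lower rank. We determine the rate of this exchange for matrix completion. If the graph of observed entries has degeneracy $d$, then every matrix can be replaced by one of rank $O(d/\epsilon^2)$ that has \emph{exactly} the same observed entries and at most $1+\epsilon$ times the nuclear norm. The data are arbitrary, and the bound does not involve the dimension. In contrast, the Barvinok--Pataki and treewidth bounds can grow polynomially with the dimension when $d$ is constant. Every pattern needs rank $d/2$, and some need rank of order $d/\epsilon^2$. We also show that the optimal rank is $\Theta(\Delta/\epsilon)$ for patterns of maximum degree $\Delta$, and $\Theta(d^2/\epsilon^2)$ for positive semidefinite completion. As a consequence, we obtain a Frank-Wolfe method that reaches relative error $\epsilon$ with feasible matrices of rank $O(d/\epsilon^2)$ for every smooth convex loss. No method can guarantee a lower order of rank.
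\end{abstract}

\section{Introduction}

Nuclear norm constrained matrix completion is the problem
\begin{equation}\label{prob}
\min_{X\in\R^{m\times n}} f(X):=\varphi(P_\Omega X)\quad s.t.\quad \nn{X}\le\delta,
\end{equation}
where $P_\Omega X$ lists the entries of $X$ in an observed set $\Omega$. The Frank-Wolfe (FW) algorithm solves \eqref{prob} without projections, but each iteration can add one to the rank. Cheung and Li \cite{CL} introduced \emph{rank-drop steps} to undo this growth. Their interior step spends part of the slack $\delta-\nn{X}$ to lower the rank, and it is accepted if the objective does not increase. In their matrix completion experiments this keeps the rank small. Their analysis does not show that any step is accepted, so it gives no bound on the rank.

We ask how much rank a given slack can buy \emph{when the objective must not change at all}. The answer is governed by the degeneracy $d$ of $\Omega$. Up to a factor of two, $d$ is the largest ratio, over all submatrices, of observed entries to rows plus columns. With relative slack $\epsilon$, the worst-case ranks are as follows.
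\begin{center}
\begin{tabular}{lll}
\hline
Problem & Patterns & Optimal rank\\
\hline
Nuclear norm & degeneracy $d$ & $\Theta(d/\epsilon^2)$\\
Nuclear norm & maximum degree $\Delta$ & $\Theta(\Delta/\epsilon)$\\
Trace, positive semidefinite & degeneracy $d$ & $\Theta(d^2/\epsilon^2)$\\
\hline
\end{tabular}
\end{center}

The first line is our main result. Counting parameters shows that rank $d/2$ is needed to fit arbitrary data, even with no bound on the norm. Hence, for fixed $\epsilon$ and on \emph{every} pattern, nearly minimal nuclear norm costs only a constant factor in rank. The other two lines show that vertices of high degree cost an extra factor $1/\epsilon$, and that non-bipartite patterns cost an extra factor $d$.

The upper bounds are constructive. We incorporate the main one into FW and obtain a rank guarantee that is independent of the dimension, the radius, the curvature of the loss and the number of iterations.

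\subsection{Notation}
The nuclear, Frobenius and spectral norms are $\nn{\cdot}$, $\fro{\cdot}$ and $\spn{\cdot}$, and $|\cdot|$ is the Euclidean norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. We use the standard inequality
\begin{equation}\label{var}
\nn{UV^\top}\le\fro{U}\fro{V}\le\tfrac12(\fro{U}^2+\fro{V}^2).
\end{equation}
Every $X$ has a \emph{balanced} factorization, with $\rank(X)$ columns and $\fro{U}^2=\fro{V}^2=\nn{X}$. For a symmetric $M$ of order $m+n$, $M_{12}$ is its upper right $m\times n$ block. If $M\succeq0$, then $\nn{M_{12}}\le\frac12\tr M$ by \eqref{var}.

A pattern $\Omega\neq\emptyset$ is a bipartite graph on the rows and columns. The \emph{degeneracy} of a graph is the least $d$ for which the vertices can be ordered so that each has at most $d$ earlier neighbours. Equivalently, it is the largest minimum degree of a subgraph. We fix such an order, and call earlier neighbours \emph{parents} and later neighbours \emph{children}.

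\section{The Frank-Wolfe Algorithm and Rank-Drop Steps}
Starting from $X_0=0$, FW computes a leading singular pair $(u,v)$ of $-\nabla f(X_k)$ and sets $X_{k+1}=(1-\tau)X_k+\tau\delta uv^\top$, with $\tau\in[0,1]$ chosen by line search. If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then for $k\ge1$ \cite{Jaggi},
\begin{equation}\label{fw}
h_k:=f(X_k)-f^*\le\frac{8L\delta^2}{k+2}.
\end{equation}

The steps of \cite{CL} come from the rank reduction formula of \cite{Egervary}. Let $X=UV^\top$ be balanced, and let $u_i$ and $v_j$ be the rows of the factors. For vectors $w,t$ with $\ip{w}{t}\ne0$, the replacement
\begin{equation}\label{eger}
v_j\ \leftarrow\ v_j-\frac{\ip{w}{v_j}}{\ip{w}{t}}\,t
\end{equation}
makes every $v_j$ orthogonal to $w$, and so lowers the rank.

In-face steps \cite{FGM} have a similar purpose. For strongly convex objectives, \cite{AHHL} keep the rank at $O(r^*\kappa\log\kappa)$, where $r^*$ is the rank of the solution and $\kappa$ is the condition number. The objective in \eqref{prob} is not strongly convex when an entry is missing. Recent FW variants converge linearly under quadratic growth \cite{Garber}, or adapt to $r^*$ under quadratic growth and strict complementarity \cite{QWZ}. The method of \cite{YUTC} stores only $P_\Omega X_k$ and a sketch, and recovers $X_k$ accurately when $X_k$ is close to low rank. Our rank guarantee needs none of these conditions.

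\subsection{Rank Bounds for Completions}
Some completion of minimum nuclear norm has rank at most $\sqrt{2|\Omega|}$ \cite{Barvinok,Pataki}, and some has rank at most the treewidth of $\Omega$ plus one \cite{LV}. On an $n\times n$ expander pattern of constant degree, the better of these bounds is of order $\sqrt n$. The guarantee of \cite{BBJN} for factorized completion of arbitrary data likewise uses rank about $\sqrt{|\Omega|}$.

Other results give up one of our three requirements. Degeneracy bounds the completion rank of generic data \cite{BBS}, with no control of the norm. Sparse patterns have completions of controlled factorization norm \cite{DD}, with no control of the rank. Dimension reduction controls both norm and rank \cite{JL,SYZ,AK}, but it changes the entries. For the particular semidefinite programs whose constraints fix disjoint diagonal blocks to be the identity, the loss at rank $\ell$ is known to decay like $1/\ell$ \cite{MMMO}. This is the closest analogue of the second line of our table.

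\section{Lossless Rank-Drop Steps}

\subsection{The Lossless Rank-Drop Framework}
Let $\rho(\Omega,\epsilon)$ be the least $\ell$ such that for every $X$ there is a $Y$ with
\begin{equation}\label{lossless}
P_\Omega Y=P_\Omega X,\qquad \nn{Y}\le(1+\epsilon)\nn{X},\qquad \rank(Y)\le\ell.
\end{equation}
We call the passage from $X$ to $Y$ \emph{lossless}, since it changes neither $f$ nor $\nabla f$, whatever the loss $\varphi$. Throughout, $c>0$ is an absolute constant.

\begin{theorem}\label{main}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] Every pattern of degeneracy $d$ satisfies
\[ d/2\ \le\ \rho(\Omega,\epsilon)\ \le\ 153\,d/\epsilon^2 .\]
\item[(b)] For every $d\ge3$, some pattern of degeneracy at most $d$ has $\rho(\Omega,\epsilon)\ge c\,d/\epsilon^2$.
\end{enumerate}
\end{theorem}

We first treat patterns with one sparse side, where a direct modification of \eqref{eger} works, and then general patterns.

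\subsection{The Bounded-Degree Rank-Drop Problem}
Suppose that each column has at most $\Delta$ observed entries. We let the vector $t$ in \eqref{eger} depend on the column. Let $X=UV^\top$ be balanced, with rank $r\ge\Delta+3$. Choose a $\Delta$-dimensional subspace $S_j\subset\R^r$ containing every $u_i$ with $(i,j)\in\Omega$, and let $\bar v_j$ be the projection of $v_j$ on $S_j$. Draw a standard Gaussian $w\in\R^r$, let $t_j$ be its projection on $S_j^\perp$, and put
\begin{equation}\label{step}
v_j'=\bar v_j-\frac{\ip{w}{\bar v_j}}{\ip{w}{t_j}}\,t_j,\qquad Y=UV'^\top .
\end{equation}

\begin{lemma}\label{onestep}
Almost surely, \eqref{step} gives $P_\Omega Y=P_\Omega X$ and $\rank(Y)\le r-1$. Moreover,
\[ \E\nn{Y}\le\Big(1+\frac{\Delta+1}{r(r-\Delta-2)}\Big)^{1/2}\nn{X}. \]
\end{lemma}

These costs are summable in $r$, so the total cost is bounded independently of the initial rank.

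\begin{theorem}\label{degree}
Let $0<\epsilon\le1$. If each column has at most $\Delta$ observed entries, then
\[ \rho(\Omega,\epsilon)\le\Delta+1+\lceil(\Delta+1)/(2\epsilon)\rceil. \]
For every $\Delta\ge5$, some pattern with at most $\Delta$ entries in each row and column has $\rho(\Omega,\epsilon)\ge c\Delta/\epsilon$. There are also arbitrarily large such patterns with $\rho(\Omega,0)\ge\sqrt{|\Omega|/5}$.
\end{theorem}

\subsection{The General Rank-Drop Problem}
Rating data contain both very active users and very popular items, so $\Delta$ can be far larger than $d$. A vertex of high degree then has no direction in which it can move without changing an observed entry. We therefore compress the matrix at random, and correct the observed entries in a few additional coordinates.

The difficulty is that a correction at one vertex disturbs its neighbours, and these disturbances can multiply along the vertex order. Algorithm \ref{repair} avoids this by drawing each random vector orthogonally to the corrections already made at its parents. Sequential random orthogonal choices go back to \cite{LSS}. Here we need to know that the resulting dependent vectors remain well conditioned, which is the content of Lemma \ref{interp}.

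\begin{algorithm}[ht]
\caption{Repair Observed Entries (\texttt{repair})}\label{repair}
\begin{algorithmic}
\STATE Input: $E\in\R^\Omega$. For each vertex $v$, let $c_v=(\sum_{w\text{ child of }v}E_{vw}^2)^{1/2}$.
\FOR{each vertex, in the fixed order}
\IF{it is a row $i$}
\STATE Choose a $3d$-dimensional subspace of $\R^{4d}$ orthogonal to $\alpha_j$ for all parents $j$.
\STATE $g_i\gets$ a fresh standard Gaussian vector on this subspace
\ELSIF{it is a column $j$}
\STATE $\alpha_j\gets$ the least-norm solution of $\ip{g_i}{\alpha_j}=E_{ij}/\sqrt{c_i}$ for all parents $i$ \ (with $0/0=0$)
\ENDIF
\ENDFOR
\STATE $Z'_{ij}\gets\sqrt{c_i}\,\ip{g_i}{\alpha_j}$ for all $i,j$, stored in factored form
\STATE Construct $Z''$ in the same way, with the roles of rows and columns exchanged.
\RETURN $Z=Z'+Z''$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmrepair}
Almost surely, Algorithm \ref{repair} returns $Z$ with $P_\Omega Z=E$ and $\rank(Z)\le8d$. Moreover, $\E\nn{Z}\le\sqrt{18}\,\sum_vc_v$.
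\end{theorem}

For $W\in\R^{(m+n)\times s}$, let $W_1$ and $W_2$ denote its first $m$ and last $n$ rows.

\begin{lemma}\label{sketch}
Let $R\succeq0$ have order $m+n$, and let $\theta=\frac12\tr R$. Let $W$ have $s$ independent $\mathcal N(0,R/s)$ columns, and set
\[ Y=W_1W_2^\top+\mathtt{repair}\big(P_\Omega(R_{12}-W_1W_2^\top)\big). \]
Then $P_\Omega Y=P_\Omega R_{12}$ and $\rank(Y)\le s+8d$ almost surely, and
\[ \E\nn{Y}\le\theta\big(1+12\sqrt{d/s}\big),\qquad \E(\nn{Y}-\theta)_+\le13\,\theta\sqrt{d/s}. \]
\end{lemma}

This gives the upper bound in Theorem \ref{main}. The lower bound rests on the identity
\begin{equation}\label{gadget}
\ip{u}{v}-a=\ip{u-u'}{v-v'}\qquad\text{if }\ip{u}{v'}=\ip{u'}{v'}=\ip{u'}{v}=a.
\end{equation}
Slack $\epsilon$ allows copies $u',v'$ to drift by about $\sqrt\epsilon$ from $u,v$. By \eqref{gadget}, a path through two vertices of low degree then determines the \emph{unobserved} inner product $\ip uv$ to within about $\epsilon$. A pattern of small degeneracy can contain such a path for every pair in a large set of vertices.

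\subsection{The Semidefinite Rank-Drop Problem}
Let $G$ be a simple graph with $N$ vertices and degeneracy $d\ge1$. Let $\rho_+(G,\epsilon)$ be the least $\ell$ such that every $X\succeq0$ of order $N$ agrees on the edges of $G$ with some $Y\succeq0$ having $\rank(Y)\le\ell$ and $\tr Y\le(1+\epsilon)\tr X$. By \eqref{var}, $\rho_+=\rho$ for bipartite graphs. For general graphs, the rank can be quadratically larger than a parameter count suggests.

\begin{theorem}\label{psd}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] $\rho_+(G,\epsilon)\le581\,d^2/\epsilon^2$.
\item[(b)] For every $d\ge3$, some graph of degeneracy at most $d$ has $\rho_+(G,\epsilon)\ge c\,d^2/\epsilon^2$.
\item[(c)] If $X\succeq\epsilon\,\mathrm{Diag}(X)\succeq0$, then some $Y\succeq0$ of rank $O(d^2\epsilon^{-2}\log N)$ agrees with $X$ on the edges and on the diagonal.
\end{enumerate}
\end{theorem}

Part (c) applies to every semidefinite program whose data are supported on $G$ and the diagonal. A feasible point with margin $\epsilon$ can be replaced by an exactly feasible point of this rank, with the same objective value.

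\subsubsection*{Comparison with In-Face Steps}
On the boundary of the ball, in-face steps and the exterior steps of \cite{CL} do not increase the nuclear norm. By the last claim of Theorem \ref{degree}, lossless steps with this property cannot in general improve on the order $\sqrt{|\Omega|}$, even at degree five. Thus the use of slack, which distinguishes the interior step of \cite{CL}, is necessary for a dimension-free bound.

\section{Convergence Analysis}
Applying Theorem \ref{main} after every FW step would spend the slack repeatedly. Algorithm \ref{lfw} spends it once. As in \cite{YUTC}, it runs FW on the observed entries. It drops rank by the shrinkage rule of Frequent Directions \cite{GLPW}, and adds each dropped part to a Gaussian sketch. The matrix $Y_k$ can be formed at any iteration, and does not affect later iterations.

\begin{algorithm}[ht]
\caption{Lossless Rank-Drop Frank-Wolfe}\label{lfw}
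\begin{algorithmic}
\STATE Input: integers $0\le r<\min\{m,n\}$ and $s\ge1$.
\STATE $x\gets0\in\R^\Omega$, \ $W\gets0\in\R^{(m+n)\times s}$, \ $H\gets0$ (order $m+n$, stored by a thin eigendecomposition)
\FOR{$k=1,2,\dots$}
\STATE $(u,v)\gets$ a leading singular pair of the sparse matrix $-\nabla\varphi(x)$, \ $a\gets\sqrt\delta\,(u;v)$
\STATE $x\gets(1-\tau)x+\tau\delta P_\Omega(uv^\top)$, with $\tau\in[0,1]$ from line search
\STATE $H\gets(1-\tau)H+\tau aa^\top$
\STATE $D\gets\lambda_{2r+1}(H)\cdot(\text{projector on the range of }H)$, \ $H\gets H-D$ \quad (rank drop)
\STATE $W\gets\sqrt{1-\tau}\,W+\Gamma$, where $\Gamma$ has fresh independent $\mathcal N(0,D/s)$ columns
\STATE On request: $B\gets H_{12}+W_1W_2^\top$, \ $Y_k\gets B+\mathtt{repair}(x-P_\Omega B)$, \ $\hat Y_k\gets\min\{1,\delta/\nn{Y_k}\}\,Y_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties in the singular pair and the line search are broken deterministically. We write $X_k$ for the ordinary FW iterate with the same choices.

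\begin{theorem}\label{conv}
Let $\varphi$ be convex with $L$-Lipschitz gradient. Let $X^*$ solve \eqref{prob}, and put $\gamma=\sigma_1(\nabla f(X^*))-\sigma_{r+1}(\nabla f(X^*))$. For every $k\ge1$, almost surely $P_\Omega Y_k=P_\Omega X_k$, and $\hat Y_k$ is feasible with rank at most $2r+s+8d$. With $h_k$ as in \eqref{fw},
\[ \E f(\hat Y_k)-f^*\le h_k+13\sqrt{\frac ds}\,\min\Big\{1,\frac{2h_k}{\gamma\delta}\Big\}\,\big(f(0)-f^*\big), \]
where the minimum is $1$ if $\gamma=0$.
\end{theorem}

With $r=0$ and $s=\lceil169d/\epsilon^2\rceil$, the rank is $O(d/\epsilon^2)$ at all times and
\[ \E f(\hat Y_k)-f^*\le\frac{8L\delta^2}{k+2}+\epsilon\,(f(0)-f^*). \]
This holds even if every solution of \eqref{prob} has high rank. If $\gamma>0$, which is the case for a strictly complementary solution of rank at most $r$, then the choice $s=d$ gives convergence to $f^*$ at rate $O(1/k)$ with rank at most $2r+9d$.

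\begin{theorem}\label{opt}
For every pattern $\Omega$ and every $0<\epsilon\le1/4$, there are $\delta>0$ and a convex $\varphi$ with Lipschitz gradient for which the following holds. Every feasible $Y$ with $f(Y)-f^*\le\epsilon(f(0)-f^*)$ has
\[ \rank(Y)\ge\rho(\Omega,4\epsilon)-\rho(\Omega,1). \]
\end{theorem}

On the patterns of Theorem \ref{main}(b), this is of order $d/\epsilon^2$ once $\epsilon$ is below an absolute constant. The rank used by Algorithm \ref{lfw} is therefore optimal in the worst case, among all methods.

\section{Complexity Per Iteration}
Besides the gradient, singular pair and line search of FW, an iteration takes $O(|\Omega|+(m+n)(r+1)(r+s))$ operations. Put $\ell=2r+s+8d$. Forming $\hat Y_k$ takes $O(|\Omega|\ell+(m+n)(d^3+\ell^2))$ operations, and the storage is $O(|\Omega|+(m+n)\ell)$. None of these grows with $k$. If the density of every submatrix is within a constant of the overall density or below it, then $(m+n)d=O(|\Omega|)$. In that case relative error $\epsilon$ needs only $O(|\Omega|/\epsilon^2)$ storage.

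\section{Discussion}
The results are theoretical, and the constants have not been optimized. Unlike the steps of \cite{CL}, lossless steps use the fact that $f$ depends only on the observed entries. They may change the unobserved entries. The patterns in Theorem \ref{main}(b) are exponentially large, so the joint dependence on $d$, $\epsilon$ and $|\Omega|$ remains open. We also leave open the optimal semidefinite bound in terms of the maximum degree.

\section{Conclusions}
We have determined, up to constants, how far the rank can be lowered for a given slack without changing any observed entry. For fixed slack, the answer is proportional to the degeneracy on every pattern. This gives a rank-drop FW method for matrix completion whose rank is bounded for all data and is worst-case optimal.

\appendix
\section{Omitted Proofs}
We use the fact that a standard Gaussian vector $g$ in dimension $p\ge3$ has $\E|g|^{-2}=1/(p-2)$.

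\subsection{Proof of Lemma \ref{onestep}}
\begin{proof}
Since $v_j'-v_j\perp S_j$, the observed entries are unchanged. Since $\ip{w}{v'_j}=0$, we have $Y=U\Pi V'^\top$, where $\Pi$ projects on $w^\perp$. Hence $\rank(Y)\le r-1$.

Now $\ip{w}{t_j}=|t_j|^2$, and $\ip{w}{\bar v_j}$ is independent of $t_j$. Thus
\[ \E|v_j'|^2=|\bar v_j|^2+\E\frac{\ip{w}{\bar v_j}^2}{|t_j|^2}\le\Big(1+\frac1{r-\Delta-2}\Big)|v_j|^2. \]
Also $\E\fro{U\Pi}^2=(1-1/r)\fro{U}^2$. The claim follows from \eqref{var}, Cauchy--Schwarz and the identity
\begin{equation}\label{tele}
\frac{r-1}{r}\cdot\frac{r-\Delta-1}{r-\Delta-2}=1+\frac{\Delta+1}{r(r-\Delta-2)}.
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{degree}}
\begin{proof}
\emph{Upper bound.} Let $\ell$ be the stated bound, so that $\ell\ge\Delta+2$. While the rank exceeds $\ell$, apply Lemma \ref{onestep} with an outcome whose norm is at most the mean. Put $\psi(r)=r/(r-\Delta-1)$. The factor \eqref{tele} equals $\psi(r-1)/\psi(r)\ge1$, and each rank $r>\ell$ occurs at most once. The squared norm therefore grows by a factor of at most $\psi(\ell)\le1+2\epsilon\le(1+\epsilon)^2$.

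\emph{The pattern.} Let $q=\lfloor(\Delta-3)/2\rfloor$, and let $T$ be even. By \cite{MSS}, there is a $3$-regular bipartite multigraph with $T$ vertices on each side whose second adjacency eigenvalue is at most $2\sqrt2$. Since $3-2\sqrt2>1/6$, any vectors $y_a$ on its vertices, with mean $\bar y$, satisfy
\begin{equation}\label{poincare}
\sum_a|y_a-\bar y|^2\le6\sum_{\text{edges }ab}|y_a-y_b|^2.
\end{equation}
Index both rows and columns by $(A,B,i)\in[T]\times[T]\times[q]$, and call $(A,i)$ the label. Let $X$ be $1$ where the row and column labels agree, and $0$ elsewhere. Then $\nn{X}=qT^2$.

For each label, observe a copy of the multigraph between its $T$ rows and its $T$ columns. For all $A,B$, also observe the rows $(A,B,\cdot)$ against the columns $(A,B,\cdot)$ and $(B,A,\cdot)$. All degrees are at most $2q+3\le\Delta$, and $|\Omega|\le5q^2T^2$.

\emph{Lower bound.} Let $Y$ satisfy \eqref{lossless}, where now $\epsilon\ge0$. Take a balanced factorization of $Y$ with vectors in $\R^\ell$. Let $U_{AB},V_{AB}\in\R^{\ell\times q}$ hold the vectors of the rows and of the columns indexed by $(A,B,\cdot)$. Then
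\[ U_{AB}^\top V_{AB}=I,\qquad U_{AB}^\top V_{BA}=0\quad(A\ne B). \]
Each of the $3qT^2$ multigraph edges has inner product $1$. Their squared lengths therefore sum to $6\nn{Y}-6qT^2\le6\epsilon qT^2$. Let the $i$th column of $M_A$ be the mean of the $2T$ vectors with label $(A,i)$, and put
\[ e_{AB}=\fro{U_{AB}-M_A}^2+\fro{V_{AB}-M_A}^2. \]
By \eqref{poincare}, $\sum_{A,B}e_{AB}\le36\epsilon qT^2$.

Suppose that $U^\top V=I$, and let $U=P\Sigma Q^\top$ be a thin SVD. Then $P^\top VQ=\Sigma^{-1}$. Hence $O=PQ^\top$ has orthonormal columns and
\[ \fro{U-O}=\fro{\Sigma-I}\le\fro{\Sigma-\Sigma^{-1}}\le\fro{U-V}. \]
For each $A$, apply this to the pair $(U,V)=(U_{AB},V_{AB})$ with least $e_{AB}$, and call the result $O_A$. Then
\[ \fro{O_A-M_A}^2\le\big(2\fro{U-M_A}+\fro{V-M_A}\big)^2\le\frac5T\sum_Be_{AB}. \]

For $A\ne B$, let $\Pi$ project on the range of $V_{BA}$. Then
\[ O_A^\top O_B=(O_A-U_{AB})^\top\Pi O_B+O_A^\top(I-\Pi)(O_B-V_{BA}). \]
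So $\fro{O_A^\top O_B}$ is at most the sum of the Frobenius norms of $O_A-M_A$, $M_A-U_{AB}$, $O_B-M_B$ and $M_B-V_{BA}$. Squaring and summing gives
\[ \sum_{A\ne B}\fro{O_A^\top O_B}^2\le44\sum_{A,B}e_{AB}\le1584\,\epsilon qT^2. \]
The matrix $\sum_AO_AO_A^\top$ has order $\ell$ and trace $qT$. Therefore
\[ \frac{q^2T^2}{\ell}\le\Big\|\sum_AO_AO_A^\top\Big\|_F^2\le qT+1584\,\epsilon qT^2, \]
that is, $\ell\ge q/(T^{-1}+1584\epsilon)$. For $\epsilon>0$, take $T\ge1/\epsilon$. For $\epsilon=0$, we get $\ell\ge qT\ge\sqrt{|\Omega|/5}$.
\end{proof}

\subsection{Proof of Theorem \ref{thmrepair}}
The following lemma also covers the semidefinite case.

\begin{lemma}\label{interp}
Let $p\le d$ and $b>0$. Let $\mathcal F_1\subset\dots\subset\mathcal F_p$ be $\sigma$-fields, and let $z_t=a_t+\beta_tg_t$ for $1\le t\le p$. Assume that:
\begin{itemize}
\item $z_1,\dots,z_{t-1}$, $a_t$, $\beta_t$ and a $3d$-dimensional subspace $\mathcal H_t\perp a_t$ are $\mathcal F_t$-measurable;
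\item $\beta_t^2\ge b+|a_t|^2$;
\item given $\mathcal F_t$, the vector $g_t$ is standard Gaussian on $\mathcal H_t$.
\end{itemize}
Then the $z_t$ are almost surely linearly independent. For fixed $e\in\R^p$, the least-norm solution $\alpha$ of the equations $\ip{z_t}{\alpha}=e_t$ satisfies $\E|\alpha|^2\le6|e|^2/(bd)$.
\end{lemma}

\begin{proof}
Let $\alpha_t$ be the least-norm solution of the first $t$ equations, with $\alpha_0=0$. Condition on $\mathcal F_t$. Let $S$ be the span of $z_1,\dots,z_{t-1}$, and let $z^\perp$ be the projection of $z_t$ on $S^\perp$.

The subspace $\mathcal H'=\mathcal H_t\cap S^\perp$ has dimension at least $2d+1$. If $g'$ is the projection of $g_t$ on $\mathcal H'$, then $|z^\perp|^2\ge\beta_t^2|g'|^2>0$ almost surely. This proves linear independence. Moreover, $\alpha_{t-1}\in S$ and $\alpha_t-\alpha_{t-1}$ is a multiple of $z^\perp$, so
\[ |\alpha_t|^2-|\alpha_{t-1}|^2=\frac{(e_t-\ip{z_t}{\alpha_{t-1}})^2}{|z^\perp|^2}\le\frac{(e_t-\ip{z_t}{\alpha_{t-1}})^2}{\beta_t^2|g'|^2}. \]

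Since $\alpha_{t-1}\perp\mathcal H'$, the numerator depends only on $g_t-g'$, and is independent of $g'$. Let $\Pi$ project on $\mathcal H_t$. The mean of the numerator is
\begin{align*}
(e_t-\ip{a_t}{\alpha_{t-1}})^2+\beta_t^2|\Pi\alpha_{t-1}|^2
&\le2e_t^2+2|a_t|^2|(I-\Pi)\alpha_{t-1}|^2+\beta_t^2|\Pi\alpha_{t-1}|^2\\
&\le2e_t^2+2\beta_t^2|\alpha_{t-1}|^2.
\end{align*}
As $\E[\,|g'|^{-2}\mid\mathcal F_t]\le1/(2d-1)$, we obtain
\[ \E|\alpha_t|^2\le\Big(1+\frac2{2d-1}\Big)\E|\alpha_{t-1}|^2+\frac{2e_t^2}{b(2d-1)}. \]
The bound follows by iteration, since $(1+2/(2d-1))^{d-1}\le3$ and $2d-1\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrepair}]
For a column $j$, apply Lemma \ref{interp} to the vectors $g_i$ of its parents. Take $a_t=0$ and $\beta_t=b=1$, and let $\mathcal F_t$ be the entire history before the $t$th parent is drawn. This shows that every $\alpha_j$ exists almost surely. With $C'=\sum_{\text{rows }i}c_i$, it also gives
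\[ \sum_j\E|\alpha_j|^2\le\frac6d\sum_i\sum_{j\text{ child of }i}\frac{E_{ij}^2}{c_i}=\frac{6C'}{d}. \]
Furthermore, $\sum_ic_i\E|g_i|^2=3dC'$. By \eqref{var} and Cauchy--Schwarz, $\E\nn{Z'}\le\sqrt{18}\,C'$. Clearly $\rank(Z')\le4d$.

Let $(i,j)\in\Omega$. If $i$ precedes $j$, then $Z'_{ij}=E_{ij}$. Otherwise $g_i\perp\alpha_j$, so $Z'_{ij}=0$. The same statements hold for $Z''$ with rows and columns exchanged. Adding the two matrices completes the proof.
\end{proof}

\subsection{Proofs of Lemma \ref{sketch} and Theorem \ref{main}(a)}
\begin{proof}[Proof of Lemma \ref{sketch}]
The claims about entries and rank follow from Theorem \ref{thmrepair}. Let $E$ be the input of \texttt{repair} and $Z$ its output. The Gaussian fourth moment formula gives
\begin{equation}\label{fourth}
\E E_{vw}^2=(R_{vv}R_{ww}+R_{vw}^2)/s\le2R_{vv}R_{ww}/s.
\end{equation}
Each vertex is a child of at most $d$ vertices. By Jensen's inequality and Cauchy--Schwarz,
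\[ \sum_v\E c_v\le\sqrt{2/s}\,\sum_vR_{vv}^{1/2}\Big(\sum_{w\text{ child of }v}R_{ww}\Big)^{1/2}\le\sqrt{2d/s}\,\tr R. \]
Applying Theorem \ref{thmrepair} conditionally on $W$ gives $\E\nn{Z}\le12\theta\sqrt{d/s}$.

Finally, $\nn{Y}\le\frac12\fro{W}^2+\nn{Z}$. The first term has mean $\theta$ and variance $\fro{R}^2/(2s)\le2\theta^2/s$. Hence
\[ \E(\tfrac12\fro{W}^2-\theta)_+=\tfrac12\E\big|\tfrac12\fro{W}^2-\theta\big|\le\theta/\sqrt{2s}. \]
Both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take a balanced factorization of $X$, and let $R$ be the Gram matrix of its $m+n$ vectors. Then $R_{12}=X$ and $\theta=\nn{X}$. With $s=\lceil144d/\epsilon^2\rceil$, some outcome in Lemma \ref{sketch} satisfies \eqref{lossless} with $\ell=s+8d\le153d/\epsilon^2$.

For the lower bound, take a subgraph of minimum degree $d$, with $N$ vertices. It has at least $dN/2$ edges. If $\ell=\rho(\Omega,\epsilon)$, the polynomial map that sends $N$ vectors in $\R^\ell$ to their inner products on these edges is onto. Hence $\ell N\ge dN/2$.
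\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}
We need two published inequalities. For independent uniform signs $\zeta_i$ and vectors $x_i$ in any normed space, $\E\|\sum\zeta_ix_i\|^2\le2(\E\|\sum\zeta_ix_i\|)^2$ \cite{LO}. For a standard Gaussian matrix $\Gamma$ with $q$ columns and a fixed matrix $A$, $\E\spn{A\Gamma}\le\fro{A}+\sqrt q\spn{A}$ \cite{Gordon}.

\begin{lemma}\label{chaos}
Let $\Xi,\Theta$ be independent $\nu\times q$ matrices of independent uniform signs. Let $A,B\in\R^{\nu\times\nu}$, with $\spn{B}\le1$ and $\fro{B}^2\le q$. Then $\E\nn{\Xi^\top A\Theta}\ge q\ip{A}{B}/20$.
\end{lemma}

\begin{proof}
For any norm of a bilinear expression in $\Xi$ and $\Theta$, the root mean square is at most twice the mean. To see this, apply the first inequality to $\Xi$, and then to $\Theta$ in the norm $\E_\Xi\|\cdot\|$. By duality and Cauchy--Schwarz,
\[ q^2\ip AB=\E\ip{\Xi^\top A\Theta}{\Xi^\top B\Theta}\le4\,\E\nn{\Xi^\top A\Theta}\ \E\spn{\Xi^\top B\Theta}. \]
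Let $\Gamma,\Gamma'$ be independent standard Gaussian $\nu\times q$ matrices. Conditioning on their signs and using Jensen's inequality gives $\E\spn{\Xi^\top B\Theta}\le\frac\pi2\E\spn{\Gamma^\top B\Gamma'}$. Two applications of the second inequality give
\[ \E\spn{\Gamma^\top B\Gamma'}\le\E\fro{\Gamma^\top B}+\sqrt q\,\E\spn{\Gamma^\top B}\le2\sqrt q\fro{B}+q\spn{B}\le3q. \]
The lemma follows because $6\pi<20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
\emph{Step 1: the instance.} Let $q=\lfloor(d-1)/2\rfloor$ and $\nu=\lceil q/\epsilon^2\rceil$. Let $\xi$ be uniform on $\{\pm1\}^\nu$, and obtain $\xi'$ by flipping each coordinate of $\xi$ independently with probability $3/4$. Let $\Xi=(\xi_1,\dots,\xi_q)$ and $\Theta=(\eta_1,\dots,\eta_q)$ be as in Lemma \ref{chaos}, and let $t$ be independent and uniform on $[q]$.

There is one vertex for each value of the arguments in the table below. Each vertex $a$ has a weight $\pi_a>0$ and a reference vector $x_a\in\R^\nu$.
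\begin{center}
\begin{tabular}{llll}
\hline
Vertex & Side & Weight & Reference vector\\
\hline
$u(\xi)$ & row & $3\Pr(\xi)$ & $\xi/\sqrt\nu$\\
$v(\xi)$ & column & $2\Pr(\xi)$ & $\xi/\sqrt\nu$\\
$p(\xi,\xi')$ & column & $\Pr(\xi,\xi')$ & $(\xi-\xi')/\sqrt{3\nu}$\\
$u'_t=u'(\Xi,\Theta,t)$ & row & $\Pr(\Xi,\Theta,t)$ & $\xi_t/\sqrt\nu$\\
$v'_t=v'(\Xi,\Theta,t)$ & column & $\Pr(\Xi,\Theta,t)$ & $\eta_t/\sqrt\nu$\\
\hline
\end{tabular}
\end{center}
Join $u(\xi)$ to $v(\xi)$, and join $p(\xi,\xi')$ to $u(\xi)$ and $u(\xi')$. For every $(\Xi,\Theta)$ and all $t,t'\in[q]$, add the edges
\[ \{u'_t,v'_{t'}\},\quad\{u'_t,v(\eta_{t'})\},\quad\{u(\xi_t),v'_{t'}\},\quad\{u'_t,v(\xi_t)\},\quad\{u(\eta_t),v'_t\}. \]
The vertices $p,u',v'$ have degree at most $2q+1$, and the other vertices induce a matching. So the degeneracy is at most $d$.

Let $\ell=\rho(\Omega,\epsilon)$. The pattern contains a fully observed $q\times q$ block, so $\ell\ge q\ge d/4$. We may therefore assume $\epsilon\le1/160$.

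Put $X_{ij}=\sqrt{\pi_i\pi_j}\ip{x_i}{x_j}$. Since $\sum_a\pi_a|x_a|^2=8$, we have $\nn{X}\le4$. Take $Y$ as in \eqref{lossless} and a balanced factorization of $Y$, and divide the vector of each vertex $a$ by $\sqrt{\pi_a}$. This gives vectors $y_a\in\R^\ell$ with
\begin{equation}\label{weighted}
\ip{y_i}{y_j}=\ip{x_i}{x_j}\ \text{ on }\Omega,\qquad\sum_a\pi_a|y_a|^2\le8+8\epsilon.
\end{equation}
From now on, the name of a vertex $a$ also denotes $y_a$.

\emph{Step 2: the vectors are nearly linear in $\xi$.} Consider
\begin{align*}
\mathcal Q={}&\E|u(\xi)-v(\xi)|^2+\E|u'_t-v(\xi_t)|^2+\E|v'_t-u(\eta_t)|^2\\
&+\E\Big|p(\xi,\xi')-\frac{u(\xi)-u(\xi')}{\sqrt3}\Big|^2+\Big[\E|u(\xi)|^2-\tfrac13\E|u(\xi)-u(\xi')|^2\Big].
\end{align*}
Expanding shows that $\mathcal Q$ equals $\sum_a\pi_a|y_a|^2$ plus a linear combination of observed inner products. In terms of the Fourier coefficients of $u$ on the cube, the bracket equals
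\[ \sum_{S\subset[\nu]}\Big(\tfrac13+\tfrac23(-\tfrac12)^{|S|}\Big)|\hat u(S)|^2. \]
The coefficient is $0$ when $|S|=1$, and at least $1/4$ otherwise. In particular, all five terms are nonnegative, and they vanish at the reference vectors. By \eqref{weighted}, $\mathcal Q\le8\epsilon$.

Let $M\xi$ be the degree-one part of $u(\xi)$, where $M\in\R^{\ell\times\nu}$. We have shown that $\frac14\E|u-M\xi|^2+\E|u-v|^2\le8\epsilon$. Hence
\begin{equation}\label{linear}
\E|u(\xi)-M\xi|^2\le40\epsilon,\qquad\E|v(\xi)-M\xi|^2\le40\epsilon.
\end{equation}
Let $C=MM^\top$. Since $1=\E\ip{u(\xi)}{v(\xi)}\le(\sqrt{\tr C}+\sqrt{40\epsilon})^2$, we have $\tr C\ge1/4$.

\emph{Step 3: unobserved inner products are small.} Let $U,V,U',V'\in\R^{\ell\times q}$ have columns $u(\xi_t),v(\eta_t),u'_t,v'_t$, respectively. By \eqref{weighted}, the matrices $U^\top V'$, $U'^\top V'$ and $U'^\top V$ all equal $\Xi^\top\Theta/\nu$. As in \eqref{gadget},
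\[ U^\top V=\Xi^\top\Theta/\nu+(U-U')^\top(V-V'). \]
The first three terms of $\mathcal Q$ show that $\E\fro{U-U'}^2$ and $\E\fro{V-V'}^2$ are at most $16\epsilon q$. Also
\[ \E\nn{\Xi^\top\Theta/\nu}\le\sqrt q\,\E\fro{\Xi^\top\Theta/\nu}\le q\sqrt{q/\nu}\le\epsilon q. \]
Therefore
\begin{equation}\label{small}
\E\nn{U^\top V}\le17\epsilon q.
\end{equation}

\emph{Step 4: removing the nonlinear parts.} Write $U=M\Xi+F$ and $V=M\Theta+F'$. By \eqref{linear}, $\E\fro{F}^2$ and $\E\fro{F'}^2$ are at most $40\epsilon q$. Thus $\E\nn{F^\top F'}\le40\epsilon q$. Put
\[ K=\max\Big\{\lambda_1(C)+\dots+\lambda_q(C),\ \sqrt{q/\ell}\,\tr C\Big\}, \]
and let $\Pi$ project on $q$ leading eigenvectors of $C$. Then $\tr(\Pi C)\le K$ and $\spn{(I-\Pi)C}\le K/q$. The first fact gives
\[ \E\nn{(M\Xi)^\top\Pi F'}\le\big(\E\fro{\Pi M\Xi}^2\ \E\fro{F'}^2\big)^{1/2}\le q\sqrt{40\epsilon K}. \]
The matrix $F'$ depends only on $\Theta$, so it is independent of $\Xi$. The second fact then gives
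\[ \E\fro{(M\Xi)^\top(I-\Pi)F'}^2\le q\cdot\frac Kq\cdot40\epsilon q. \]
This matrix is $q\times q$, so its expected nuclear norm is also at most $q\sqrt{40\epsilon K}$. The same two bounds apply to $F^\top M\Theta$. Together with \eqref{small}, they yield
\begin{equation}\label{upperK}
\E\nn{\Xi^\top M^\top M\Theta}\le q\big(57\epsilon+4\sqrt{40\epsilon K}\big)\le q\big(6457\epsilon+K/40\big).
\end{equation}

\emph{Step 5: conclusion.} Apply Lemma \ref{chaos} with $A=M^\top M$. For $B$, take either the projector on $q$ leading eigenvectors of $A$, or $\sqrt{q/\ell}$ times the projector on the range of $A$. Both choices are admissible, and one of them has $\ip AB=K$. The left side of \eqref{upperK} is therefore at least $qK/20$. It follows that
\[ \tfrac14\sqrt{q/\ell}\le K\le40\cdot6457\,\epsilon. \]
Since $q\ge d/4$, this gives $\ell\ge cd/\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem \ref{psd}}
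\begin{proof}
In (a) and (c), vertices with $X_{vv}=0$ receive the zero vector and may be removed. Let $\hat X$ be $X$ rescaled to have unit diagonal. We construct vectors $w_v$ and $z_v$, and take $Y$ to be the Gram matrix of the concatenations $\sqrt{X_{vv}}\,(w_v;z_v)$.

Put $E_{uv}=\hat X_{uv}-\ip{w_u}{w_v}$ on the edges. In the fixed order, let $\alpha_v$ be the least-norm solution of $\ip{z_u}{\alpha_v}=E_{uv}$ for the parents $u$ of $v$, and set
\[ z_v=\alpha_v+\beta_vg_v, \]
where $g_v$ is orthogonal to those $z_u$, and hence to $\alpha_v$. Whenever the systems are solvable, $Y$ agrees with $X$ on the edges. It remains to choose $w_v$, $\beta_v$ and $g_v$.

(a) Let the $w_v$ be the rows of a matrix with $s=\lceil576d^2/\epsilon^2\rceil$ independent $\mathcal N(0,\hat X/s)$ columns. Let $b=4/\sqrt s$ and $\beta_v^2=b+|\alpha_v|^2$. Let $g_v$ be a fresh standard Gaussian on a $3d$-dimensional subspace of $\R^{4d}$ orthogonal to the parents' vectors.

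Apply Lemma \ref{interp} conditionally on the $w_v$. The systems are solvable almost surely. Since $\E E_{uv}^2\le2/s$ as in \eqref{fourth}, we also get $\E|\alpha_v|^2\le12/(bs)$. Thus
\[ \E|z_v|^2=3db+(3d+1)\E|\alpha_v|^2\le3db+\frac{48d}{bs}=\frac{24d}{\sqrt s}\le\epsilon. \]
As $\E|w_v|^2=1$, some outcome has $\tr Y\le(1+\epsilon)\tr X$. Its rank is at most $s+4d\le581d^2/\epsilon^2$.

(b) Let $q=\lfloor(d+1)/4\rfloor$. By Theorem \ref{main}(b), there is a bipartite graph $G_0$ of degeneracy at most $3$ for which $\rho_+(G_0,\epsilon/q)$ is at least a constant times $q^2/\epsilon^2$. Form $G$ by replacing each vertex with a $q$-clique and each edge with a complete bipartite graph. Its degeneracy is at most $4q-1\le d$. It suffices to prove $\rho_+(G_0,\epsilon/q)\le\rho_+(G,\epsilon)$.

Given $X^0\succeq0$, let $X=X^0\otimes\mathbf 1\mathbf 1^\top$ with $\mathbf 1\in\R^q$. Take Gram vectors $y_{v,i}$ of a completion of $X$ on $G$ with rank at most $\rho_+(G,\epsilon)$ and trace at most $(1+\epsilon)q\tr X^0$. The means $\bar y_v=q^{-1}\sum_iy_{v,i}$ reproduce $X^0$ on the edges of $G_0$. The clique edges give
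\[ \sum_v|\bar y_v|^2=\frac1{q^2}\Big(\sum_{v,i}|y_{v,i}|^2+q(q-1)\tr X^0\Big)\le\Big(1+\frac\epsilon q\Big)\tr X^0. \]

(c) Let $\eta=\epsilon/(16d)$. Apply the lemma of \cite{JL} to Gram vectors of $\hat X-\epsilon I\succeq0$. This gives vectors $w_v$ in dimension $O(\eta^{-2}\log N)$ whose Gram matrix is entrywise within $\eta$ of $\hat X-\epsilon I$.

Let $g_v$ be a unit vector orthogonal to the parents' vectors, with $|\ip{g_u}{g_v}|\le1/(2d)$ for all earlier $u$. In dimension $d+O(d^2\log N)$, a uniformly random choice has this property with positive probability. Let $\beta_v^2=1-|w_v|^2-|\alpha_v|^2$, which makes the diagonal of $Y$ correct.

We show by induction that $\alpha_v$ exists, that $|\alpha_v|^2\le\eta$, and that $\beta_v^2\ge\epsilon/2$. The Gram matrix of the vectors $g_u$ of the parents of $v$ is at least $I/2$. The matrix with columns $\beta_ug_u$ thus has least singular value at least $\sqrt\epsilon/2$. The matrix with columns $\alpha_u$ has norm at most $\sqrt{d\eta}=\sqrt\epsilon/4$. So the matrix with columns $z_u$ has least singular value at least $\sqrt\epsilon/4$. Hence $\alpha_v$ exists, $|\alpha_v|^2\le16d\eta^2/\epsilon=\eta$, and $\beta_v^2\ge\epsilon-2\eta\ge\epsilon/2$.
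\end{proof}

\subsection{Proof of Theorem \ref{conv}}
\begin{proof}
For the analysis, start from $M=0$ and update $M\gets(1-\tau)M+\tau aa^\top$ in each iteration. After $k$ iterations, $M_{12}=X_k$, $\tr M\le2\delta$ and $x=P_\Omega X_k$. By induction, $H\succeq0$ has rank at most $2r$ after each drop, and each $D$ is zero or a positive multiple of a projector of rank $2r+1$.

The matrix $R=M-H$ evolves by $R\gets(1-\tau)R+D$. Therefore
\begin{equation}\label{flat}
R\succeq0,\qquad\spn{R}\le\frac{\tr R}{2r+1}.
\end{equation}
These matrices are deterministic, so the columns of $W$ are independent $\mathcal N(0,R/s)$ vectors. Thus $Y_k-H_{12}$ is the matrix of Lemma \ref{sketch}, which proves the claims about entries and rank.

With $\theta=\frac12\tr R$, we have $\nn{H_{12}}\le\frac12\tr H\le\delta-\theta$. Hence
\[ \E(\nn{Y_k}-\delta)_+\le13\,\theta\sqrt{d/s}. \]
Write $\hat Y_k=\mu Y_k$, so that $0\le1-\mu\le(\nn{Y_k}-\delta)_+/\delta$. By convexity and $f(Y_k)=f(X_k)$,
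\[ f(\hat Y_k)-f^*\le h_k+(1-\mu)(f(0)-f^*). \]
Since $\theta\le\delta$, it remains to show that $\gamma\theta\le2h_k$.

Let $G=\nabla f(X^*)$ and $\sigma=\sigma_1(G)$. Optimality of $X^*$ gives $\ip{G}{X^*}=-\sigma\delta$. The matrix
\[ S=\begin{pmatrix}\sigma I&G\\G^\top&\sigma I\end{pmatrix} \]
satisfies $S\succeq\gamma(I-\Pi)$, where $\Pi$ projects on eigenvectors for its $r$ smallest eigenvalues. By convexity and \eqref{flat},
\[ h_k\ge\ip{G}{X_k}+\sigma\delta\ge\tfrac12\ip SM\ge\tfrac12\ip SR\ge\frac\gamma2\Big(1-\frac r{2r+1}\Big)\tr R\ge\frac{\gamma\theta}2.\qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{opt}}
\begin{proof}
Choose $X\ne0$ for which \eqref{lossless}, with slack $4\epsilon$, requires rank $\rho(\Omega,4\epsilon)$. Let $\delta=\nn{X}$. Define a norm on $\R^\Omega$ by $\|e\|_\Omega=\min\{\nn{Z}:P_\Omega Z=e\}$.

Let $\varphi$ be a Moreau envelope of the Lipschitz convex function $x\mapsto\|x-P_\Omega X\|_\Omega$. It is convex and nonnegative, and has a Lipschitz gradient. For a small enough smoothing parameter,
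\[ \|x-P_\Omega X\|_\Omega-\epsilon\delta\le\varphi(x)\le\|x-P_\Omega X\|_\Omega\quad\text{for all }x. \]
In particular, $f^*=0$ and $f(0)\le\delta$.

If $Y$ is feasible and $f(Y)\le\epsilon f(0)$, then $\|P_\Omega(X-Y)\|_\Omega\le2\epsilon\delta$. So there is a $Z$ with $P_\Omega Z=P_\Omega(X-Y)$, $\nn{Z}\le4\epsilon\delta$ and $\rank(Z)\le\rho(\Omega,1)$. The matrix $Y+Z$ agrees with $X$ on $\Omega$ and has nuclear norm at most $(1+4\epsilon)\nn{X}$. By the choice of $X$, $\rank(Y)+\rho(\Omega,1)\ge\rho(\Omega,4\epsilon)$.
\end{proof}

\end{document}
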